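# Exact Recovery of Latent Dual Networks by IV Screening: A Short Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Juodis, Kapetanios and Sarafidis (2026) show that sequential instrumental-variable screening recovers the support of a sparse panel network with probability tending to one. We give a simpler proof of this theorem, covering both of their tail regimes under the same growth conditions. The original argument uses a dozen lemmas and imports a Bernstein-type inequality for mixing processes. Ours uses two lemmas and imports only the textbook covariance inequality. Concentration follows from a short induction that writes a partial sum as an average of sums with periodic gaps. Selection follows from one comparison that treats all non-links alike.

## 1. Introduction

Firms, regions and households respond to one another, sometimes by imitation and sometimes by moving in the opposite direction. The researcher seldom knows who responds to whom. Juodis, Kapetanios and Sarafidis (2026), henceforth JKS, study this problem in the panel model

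$$
y_{i,t}=\eta_i+\boldsymbol\beta_i'\boldsymbol x_{i,t}+\rho_1\sum_{j\ne i}w_{1,i,j}y_{j,t}+\rho_2\sum_{j\ne i}w_{2,i,j}y_{j,t}+\varepsilon_{i,t},\tag{1}
$$

for $i=1,\dots,N$ and $t=1,\dots,T$. The non-negative weights are unobserved, and $\rho_1>0>\rho_2$, so one network reinforces outcomes and the other displaces them.

Unknown networks have often been estimated by penalisation; see, e.g., Lam and Souza (2020) and de Paula et al. (2025). JKS instead build on the multiple-testing methods of Chudik et al. (2018) and Kapetanios et al. (2026). Their procedure, Boosting One-Link-at-a-Time with Multiple Testing (BOLMT), repeatedly adds the candidate with the largest instrumental-variable (IV) statistic. Their main result, Theorem 3.1, states that it selects exactly the true links in all $N$ equations with probability tending to one.

The proof in JKS rests on the tail inequalities of Dendramis et al. (2021), which are obtained by truncation from inequalities for bounded variables. The bounded-variable inequality with the required $\log^2T$ factor is Theorem 2 of Merlevède et al. (2009). Its proof combines a blocking lemma, a Cantor-type set, repeated time changes to exhaust the complement of that set, and a lemma for aggregating the pieces.

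*This paper* simplifies the argument at both levels. First, we prove the concentration bound directly. Cut a time interval into cells and colour them cyclically with about $\log T$ colours. The sum over the interval is then a rescaled average of the sums that omit one colour. By convexity only these sums need to be bounded, and each consists of well-separated shorter intervals. No observations are left over, so a single induction suffices. One truncation level then serves both tail regimes.

Second, we shorten the IV argument. One expansion covers true, proxy and irrelevant candidates, the denominator needs no tail bound, and one chain of inequalities ranks the candidates. This part takes about a page.

Several ingredients come from earlier work. Lemma A.1 is a version of the inequality of Merlevède et al. (2009), and the use of gaps of relative size $1/\log T$ at every scale is theirs. Averaging over subsums by convexity goes back to Hoeffding (1963); see also Janson (2004). We are not aware of an earlier proof that combines the two devices in this way. Induction over subsets of the true support is standard for greedy selection (Tropp, 2004; Zhang, 2009). The closest precedents for running it on a single high-probability event are Kapetanios et al. (2026) and Grivas et al. (2026). The former treat one least-squares equation with thin tails, again using Dendramis et al. (2021), and the latter treat generalised linear models.

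Section 2 describes the procedure, and Section 3 states the assumptions and the theorem. Section 4 compares the two proofs, and Section 5 concludes. Appendix A contains the complete proof.

## 2. Model and estimation

### 2.1. Network representation

With $\alpha_{i,j}=\rho_1w_{1,i,j}+\rho_2w_{2,i,j}$, Eq. (1) becomes

$$
y_{i,t}=\eta_i+\boldsymbol\beta_i'\boldsymbol x_{i,t}+\sum_{j\in\mathcal S_i^n}\alpha_{i,j}y_{j,t}+\varepsilon_{i,t},
\qquad \mathcal S_i^n=\{j\ne i:\alpha_{i,j}\ne0\}.\tag{2}
$$

The members of $\mathcal S_i^n$ are the *true links* of unit $i$. The other units $j\ne i$ are *non-links*. They are partitioned into a set $\mathcal S_i^p$ of *proxies* and a set $\mathcal S_i^d$ of *irrelevant units*.

### 2.2. The BOLMT algorithm

Fix an equation $i$, a selected set $H$ and a candidate $j\notin H\cup\{i\}$. We suppress these indices where possible. The $T$-row matrix $\mathbf C$ contains the outcomes $\mathbf y_k$, $k\in H$, and the always-included regressors, among them the constant and $\boldsymbol x_{i,t}$. The matrix $\mathbf Z$, with rows $\mathbf Z_t'$, contains the instruments for $\mathbf C$ and $\mathbf y_j$.

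Let $\mathbf P$ be the orthogonal projection on the column space of $\mathbf Z$. Let $\mathbf M$ be the orthogonal projection on the orthogonal complement of the column space of $\mathbf{PC}$. With $\|\mathbf v\|_T^2=T^{-1}\mathbf v'\mathbf v$, the screening statistic is

$$
t_{i,j,H}=\frac{T^{-1/2}\,\widehat{\mathbf v}'\mathbf M\mathbf y_i}{\widehat d},
\qquad \widehat{\mathbf v}=\mathbf{MP}\mathbf y_j,
\qquad \widehat d=\widehat\sigma\,\|\widehat{\mathbf v}\|_T,\tag{3}
$$

where $\widehat\sigma^2$ is the residual variance estimator in the IV regression of $\mathbf y_i$ on $(\mathbf C,\mathbf y_j)$.

For each $i$, BOLMT with threshold $c_N$ runs as follows.

1. Start from $H=\varnothing$.
2. If some candidate has $|t_{i,j,H}|>c_N$, add to $H$ a candidate with the largest $|t_{i,j,H}|$ and repeat this step.
3. Otherwise stop and return $\widehat{\mathcal S}_i=H$.

Ties may be broken in any way.

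## 3. Theoretical Results

Limits are taken as $N,T\to\infty$ jointly. As in JKS, population moments are time invariant. The letters $c$ and $C$ denote positive constants that may change from line to line.

### 3.1. Assumptions

Let $\mathbf Q=\operatorname E(\mathbf Z_t\mathbf Z_t')$. Take the population linear projections of $y_{j,t}$ and of the $t$-th row of $\mathbf C$ on $\mathbf Z_t$. Let $v_t^*$ be the residual from projecting the former on the latter. Then

$$
v_t^*=\boldsymbol\pi'\mathbf Z_t\quad\text{for a non-random vector }\boldsymbol\pi.\tag{4}
$$

Let $\sigma^2$ be the probability limit of $\widehat\sigma^2$, and let $U=\mathcal S_i^n\setminus H$ be the set of omitted true links. Define

$$
\mu_t=\sum_{k\in U}\alpha_{i,k}y_{k,t},\qquad
d=\sigma\{\operatorname E(v_t^{*2})\}^{1/2},\qquad
\bar\gamma_{j,k}=\frac{\operatorname E(v_t^*y_{k,t})}{d}.
$$

The population signal of candidate $j$ is

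$$
m_j=\frac{\operatorname E(v_t^*\mu_t)}{d}=\sum_{k\in U}\alpha_{i,k}\bar\gamma_{j,k}.\tag{5}
$$

A *score array* $(\xi_t)$ is the centred version of $(v_t^*\varepsilon_{i,t})$ or of $(v_t^*\mu_t)$.

The following conditions hold uniformly over the triples $(i,j,H)$ with $H\subseteq\mathcal S_i^n$ and $j\notin H\cup\{i\}$. In particular, order symbols refer to the maximum over these triples. **Each assumption is implied by the assumption with the same number in JKS.** We have only removed the parts that the proof does not use.

**Assumption 1.** Every score array is strongly mixing, with coefficients $\alpha(k)\le C\varphi^k$ for some $\varphi\in(0,1)$.

**Assumption 2.** $|\mathcal S_i^n|\le\bar k<\infty$.

**Assumption 3.** $\operatorname E(\mathbf Z_t\varepsilon_{i,t})=\mathbf 0$, and each of $\lambda_{\min}(\mathbf Q)$, $\operatorname E(v_t^{*2})$ and $\sigma^2$ is at least $c$.

**Assumption 4.** The quantities $\|T^{-1}\mathbf Z'\mathbf Z-\mathbf Q\|$, $\|\widehat{\mathbf v}-\mathbf v^*\|_T$ and $|\widehat\sigma^2-\sigma^2|$ are $o_p(1)$. The quantities $T^{-1/2}|(\widehat{\mathbf v}-\mathbf v^*)'\boldsymbol\varepsilon_i|$ and $T^{-1/2}|(\widehat{\mathbf v}-\mathbf v^*)'\boldsymbol\mu|$ are $o_p(\sqrt{\log N})$.

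**Assumption 5.** The score arrays satisfy one of two sets of conditions.

*Regime E.* For some $a,s>0$, $\sup_t\operatorname E\exp(a|\xi_t|^s)\le C$. With $\gamma=s/(s+1)$, there is a constant $C_E>0$ such that

$$
N^2\exp\left[-C_E\left(\frac{\sqrt{T\log N}}{\log^2T}\right)^{\gamma}\right]\to0.\tag{6}
$$

The limiting case $s=\infty$, $\gamma=1$ stands for uniformly bounded arrays.

*Regime H.* For some $\vartheta>\vartheta_0>2$, $\sup_t\operatorname E|\xi_t|^\vartheta\le C$ and

$$
N^2(\log N)^{-\vartheta_0/2}\,T^{1-\vartheta_0/2}\to0.\tag{7}
$$

Condition (6) retains the second of the two non-negative terms in Eq. (19) of JKS. Condition (7) is their Eq. (20).

**Assumption 6.** There is a sequence $b_T>0$ such that:

(i) $b_T\sqrt{T/\log N}\to\infty$;

(ii) whenever $U\neq\varnothing$,

$$
\max_{j\in U}\Big\{|\alpha_{i,j}\bar\gamma_{j,j}|-\sum_{k\in U\setminus\{j\}}|\alpha_{i,k}\bar\gamma_{j,k}|\Big\}\ge c\,b_T;
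$$

(iii) for $j\in\mathcal S_i^d$, $\ \sum_{k\in U}|\alpha_{i,k}\bar\gamma_{j,k}|=o\big(\sqrt{(\log N)/T}\big)$.

**Assumption 7.** There is a constant $\lambda\in[0,1)$ such that $|m_j|\le\lambda\max_{k\in U}|m_k|$ whenever $j\in\mathcal S_i^p$ and $U\ne\varnothing$.

### 3.2. Exact Network Recovery

**Theorem 3.1.** *Under Assumptions 1–7 there is a finite constant $C_0$ such that, for every fixed $C_t\ge C_0$, BOLMT with threshold $c_N=C_t\sqrt{\log N}$ satisfies*

$$
\Pr\big(\widehat{\mathcal S}_i=\mathcal S_i^n\text{ for all }i\big)\to1.
$$

Since its hypotheses follow from those of JKS, this statement contains their Theorem 3.1. Equations without any true link are allowed.

## 4. Extensions and discussions

### 4.1. Comparison with the Original Proof

The table shows what replaces each part of the original argument.

| Task | JKS | This paper |
|---|---|---|
| Exponential inequality | Lemma A.3, quoted from Dendramis et al. (2021) | Lemma A.1, proved |
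| Uniform bound on the scores | Lemmas A.2, A.4 | Lemma A.2 |
| Expansion of the statistic | Lemmas A.6–A.8, A.10, A.11 | Step 1 |
| Denominator | Lemma A.9, using a further tail bound | Step 2, using Eq. (4) |
| Ranking and stopping | Lemmas A.1, A.12, A.14 and the final proof | Step 3 |

A reader who takes the inequalities of Dendramis et al. (2021) as given, as JKS do, obtains Lemma A.2 under their assumptions by a union bound. That reader needs only Steps 1–3. Our two lemmas remove the dependence on those inequalities and on the theory behind them.

### 4.2. Scope of the Theory

The proof never conditions on a proxy. Hence the number of proxies need not be bounded, as in the least-squares theory of Kapetanios et al. (2026). The post-completion condition in Assumption 7 of JKS holds automatically, because $\mu_t=0$ once all true links have entered. Given Assumption 4, mixing and tail conditions are needed for only two of the seven families of arrays on which JKS impose them.

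The proof also applies unchanged if the last two quantities in Assumption 4 are only bounded by $C\sqrt{\log N}$ with probability tending to one.

## 5. Concluding Remarks

Exact recovery by BOLMT follows from a uniform bound on two families of scores and one deterministic comparison. The uniform bound needs only convexity, truncation and the covariance inequality for mixing variables. Theorems 3.2–3.4 of JKS, on the dual-network decomposition and post-selection inference, use the selection theory only through exact recovery. The present proof can therefore replace the original one there as well.

## Appendix A: Proofs

Write $L=\log N$. By Assumption 1, we can fix $A>0$ and $\kappa\in(0,1]$ such that $\alpha(k)\le Ae^{-2\kappa k}$.

The only result we quote is the covariance inequality (Davydov, 1968; Hall and Heyde, 1980, Theorem A.5 and Corollary A.2). Let a sequence have strong mixing coefficients $\alpha(\cdot)$. If $Y$ is a function of the sequence up to time $t$, and $W$ is a function of it from time $t+k$ onwards, then

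$$
|\operatorname{Cov}(Y,W)|\le8\,\alpha(k)^{1-2/r}\,\|Y\|_r\|W\|_r,\qquad 2<r\le\infty,\tag{A.1}
$$

where $\|\cdot\|_r$ is the $L^r$ norm.

### A.1. Concentration of the scores

**Lemma A.1.** *Let $X_1,\dots,X_T$ be centred, with $|X_t|\le D$ and mixing coefficients $\alpha(k)\le Ae^{-2\kappa k}$. Write $X(I)=\sum_{t\in I}X_t$, and suppose that $\operatorname E[X(I)^2]\le V|I|$ for every interval $I\subseteq\{1,\dots,T\}$. Put $n=\lceil3\kappa^{-1}\log T\rceil$. If $T\ge\max(3,8An)$ and $2|u|Dn^2\le\kappa$, then*

$$
\operatorname E\exp\Big(u\sum_{t=1}^TX_t\Big)\le\exp(4Vu^2T+1).
$$

*Proof.* Let $q=n/(n-1)$. We show by induction on $\ell\ge0$ that

$$
\log\operatorname Ee^{uX(I)}\le|I|\,\big(Vq^{2\ell}u^2+\ell T^{-2}\big)\tag{A.2}
$$

for every nonempty interval $I$ with $|I|\le n^{\ell+2}$ and every $u$ with $q^\ell|u|Dn^2\le\kappa$.

For $\ell=0$ we have $|uX(I)|\le1$, so (A.2) follows from $e^x\le1+x+x^2$ on $[-1,1]$.

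Let $\ell\ge1$. Cut $I$ into at most $n^2$ consecutive cells of length $g=n^\ell$, the last possibly shorter. Colour the cells cyclically with $n$ colours, and let $I_h$ be $I$ without the cells of colour $h$. Each point of $I$ belongs to exactly $n-1$ of the sets $I_h$. Hence $X(I)=n^{-1}\sum_{h=1}^nqX(I_h)$, and convexity gives

$$
\operatorname Ee^{uX(I)}\le\max_h\operatorname Ee^{quX(I_h)}.\tag{A.3}
$$

Each $I_h$ consists of at most $n+1$ intervals $J_k$, of length at most $n^{\ell+1}$, separated by gaps of length $g$. The variables $Y_k=e^{quX(J_k)}$ satisfy

$$
\prod_k\|Y_k\|_\infty\le e^{q|u|Dn^2g}\le e^{\kappa g}.
$$

Splitting off one factor at a time by (A.1) with $r=\infty$, we obtain

$$
\operatorname Ee^{quX(I_h)}=\operatorname E\prod_kY_k\le\prod_k\operatorname EY_k+8n\,\alpha(g)\,e^{\kappa g}.
$$

Since $g\ge n$, the last term is at most $8Ane^{-\kappa n}\le8AnT^{-3}\le T^{-2}$. The induction hypothesis applies to each $J_k$ with $qu$ in place of $u$, so

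$$
\prod_k\operatorname EY_k\le\exp\Big\{|I|\big(Vq^{2\ell}u^2+(\ell-1)T^{-2}\big)\Big\}.
$$

Now (A.2) follows from (A.3), because $e^x+y\le e^{x+y}$ for $x,y\ge0$.

Finally, take $\ell=\lfloor\log T\rfloor$. Then $n^{\ell+2}\ge T$. Also $q^\ell\le e^{\ell/(n-1)}<2$, since $n-1\ge2\log T$. Thus (A.2) applies to $I=\{1,\dots,T\}$ and gives the result. $\square$

**Lemma A.2.** *Under Assumptions 1, 2 and 5 there is a constant $B_0$ such that, with probability tending to one, $|\sum_{t=1}^T\xi_t|\le B_0\sqrt{TL}$ for all score arrays simultaneously.*

*Proof.* There are at most $2^{\bar k+1}N^2$ score arrays. Put

$$
R=\frac{\sqrt{T/L}}{\log^2T},\qquad p=\sup\Pr(|\xi_t|>KR),
$$

where the supremum is over all arrays and all $t$. We first choose the constant $K$ so that

$$
N^2Tp\to0.\tag{A.4}
$$

In Regime E, (6) gives $(RL)^\gamma\ge cL$ eventually, and hence $R\ge cL^{1/s}$. If $s=\infty$, then $p=0$ for large $K$. Otherwise $R^s\ge cL$ and $R^{s+2}\ge cLR^2=cT/\log^4T$, which together give $R^s\ge c\log(NT)$ eventually. By Markov's inequality, $p\le C\exp(-aK^sR^s)\le C(NT)^{-3}$ for large $K$.

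In Regime H, (7) implies $L=O(\log T)$. With $K=1$, Markov's inequality gives

$$
N^2Tp\le CN^2TR^{-\vartheta}
=C\,\big\{N^2L^{-\vartheta_0/2}T^{1-\vartheta_0/2}\big\}\,
\frac{L^{(\vartheta+\vartheta_0)/2}(\log T)^{2\vartheta}}{T^{(\vartheta-\vartheta_0)/2}}\to0.
$$

This proves (A.4) in both regimes.

Let $X_t$ be the centred version of $\xi_t\mathbf 1\{|\xi_t|\le KR\}$. It is bounded by $D=2KR$ and inherits the mixing bound. In either regime, $\|X_t\|_r\le2\|\xi_t\|_r\le C$ for some $r>2$. Summing (A.1) over lags therefore gives $\operatorname E[X(I)^2]\le V|I|$, with one constant $V$ for all arrays.

Take $u=\delta\sqrt{L/T}$ with $\delta=\kappa^3/(64K)$. Since $n\le4\kappa^{-1}\log T$, we have $2uDn^2\le\kappa$. Put $B_1=4V\delta+3/\delta$. For large $T$, Lemma A.1 at $\pm u$ and Markov's inequality yield

$$
\Pr\Big(\Big|\sum_tX_t\Big|>B_1\sqrt{TL}\Big)\le2\exp(1+4V\delta^2L-\delta B_1L)=2eN^{-3}.
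$$

By a union bound and (A.4), with probability tending to one every array satisfies both $|\sum_tX_t|\le B_1\sqrt{TL}$ and $\max_t|\xi_t|\le KR$. On that event, $\operatorname E\xi_t=0$ and the Cauchy–Schwarz inequality give

$$
\Big|\sum_t(\xi_t-X_t)\Big|=\Big|\sum_t\operatorname E\big(\xi_t\mathbf 1\{|\xi_t|>KR\}\big)\Big|\le CT\sqrt p=o(\sqrt T).
$$

Hence $B_0=B_1+1$ suffices. $\square$

### A.2. Proof of the Main Theorem

*Proof of Theorem 3.1.* All bounds are uniform over the triples $(i,j,H)$ with $H\subseteq\mathcal S_i^n$.

**Step 1: the numerator.** The vector $\widehat{\mathbf v}$ lies in the column space of $\mathbf Z$ and is orthogonal to $\mathbf{PC}$. Thus $\widehat{\mathbf v}'\mathbf M=\widehat{\mathbf v}'$ and $\widehat{\mathbf v}'\mathbf C=\widehat{\mathbf v}'\mathbf{PC}=\mathbf 0$. By (2), $\mathbf y_i-\boldsymbol\mu-\boldsymbol\varepsilon_i$ lies in the column space of $\mathbf C$, so

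$$
\widehat{\mathbf v}'\mathbf M\mathbf y_i=\mathbf v^{*\prime}(\boldsymbol\mu+\boldsymbol\varepsilon_i)+(\widehat{\mathbf v}-\mathbf v^*)'(\boldsymbol\mu+\boldsymbol\varepsilon_i).
$$

By (4) and Assumption 3, $\operatorname E(v_t^*\varepsilon_{i,t})=0$. The first term is therefore $Tdm_j$ plus the sums of two score arrays, which Lemma A.2 bounds. The second term is $o_p(\sqrt{TL})$ by Assumption 4. Since $d\ge c$, there is a constant $B$ such that, with probability tending to one,

$$
t_{i,j,H}=\frac{d}{\widehat d}\,\big(\sqrt T\,m_j+\Delta\big),\qquad|\Delta|\le B\sqrt L.\tag{A.5}
$$

**Step 2: the denominator.** By (4) and Assumptions 3 and 4,

$$
\left|\frac{\|\mathbf v^*\|_T^2}{\operatorname E(v_t^{*2})}-1\right|
=\frac{|\boldsymbol\pi'(T^{-1}\mathbf Z'\mathbf Z-\mathbf Q)\boldsymbol\pi|}{\boldsymbol\pi'\mathbf Q\boldsymbol\pi}
\le\frac{\|T^{-1}\mathbf Z'\mathbf Z-\mathbf Q\|}{\lambda_{\min}(\mathbf Q)}=o_p(1).
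$$

Moreover, $\|\widehat{\mathbf v}-\mathbf v^*\|_T$ and $\widehat\sigma^2-\sigma^2$ are $o_p(1)$, while $\operatorname E(v_t^{*2})$ and $\sigma^2$ are at least $c$. Hence $d/\widehat d=1+o_p(1)$.

**Step 3: the selection path.** Put $C_0=2B$, $\omega=(1-\lambda)/3$ and $\tau_j=\sqrt{T/L}\,|m_j|$. By Steps 1 and 2, with probability tending to one every triple satisfies

$$
(1-\omega)(\tau_j-B)\le\frac{|t_{i,j,H}|}{\sqrt L}\le(1+\omega)(\tau_j+B).\tag{A.6}
$$

Work on this event, and suppose that the algorithm for equation $i$ has reached a set $H\subseteq\mathcal S_i^n$.

If $H=\mathcal S_i^n$, then every $m_j$ is zero by (5). All statistics are then at most $2B\sqrt L\le c_N$ in absolute value, and the algorithm stops.

Otherwise let $\tau=\max_{j\in U}\tau_j$. By (5), the triangle inequality and Assumption 6(i)–(ii),

$$
\tau\ge c\,b_T\sqrt{T/L}\to\infty.
$$

Every non-link eventually has $\tau_j\le\lambda\tau+1$, by Assumptions 6(iii) and 7. Since $(1+\omega)\lambda\le\lambda+\omega=1-2\omega$, (A.6) gives

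$$
\max_{j\text{ non-link}}\frac{|t_{i,j,H}|}{\sqrt L}
\le(1-2\omega)\tau+2(B+1)
<(1-\omega)\tau-B
\le\max_{j\in U}\frac{|t_{i,j,H}|}{\sqrt L}.
$$

The strict inequality holds for all large $N,T$, uniformly in $i$ and $H$, and so does $(1-\omega)\tau-B>C_t$. The largest statistic therefore exceeds $c_N$ and is attained only by true links, so the algorithm adds a true link.

Starting from $H=\varnothing$, the algorithm thus adds one true link at each stage until $H=\mathcal S_i^n$, and then stops. This holds for every $i$ on the single event (A.6), whose probability tends to one. $\square$
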